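\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage[a4paper,margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\be}{\mathbf{e}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{A short proof of concentration for high-dimensional linear processes with mixingale innovations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the inequality of Mendes and Lopes for the $\ell_\infty$ norm of partial sums of a linear process with sub-Weibull mixingale innovations. The tail condition enters through a one-line moment bound, and the only martingale tool is the Azuma--Hoeffding inequality. Our bound has no logarithms in its exponents and depends better on the mixingale lag. Apart from a misprint, it yields the original inequality, with the original constants, above an explicit sample size. It yields that inequality at every sample size once the remainder term is corrected, and examples show that the corrections are necessary.
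\end{abstract}

\section{Introduction}

In this paper we simplify the proof of the main result of \citet{ml2023}, their Theorem 2, together with its version for the innovations, their Theorem 1. The result bounds the partial sums of an $n$-dimensional linear process, uniformly over the coordinates. The innovations are mixingales with sub-Weibull tails of any order $\alpha>0$, and they need not be stationary.

The original proof has several layers. A telescoping expansion reduces the mixingale to martingales. These are handled by a lemma adapted from \citet{mmm2022}, which rests on the supermartingale inequality of \citet{fgl2012a} and requires control of a truncated quadratic variation. Large values are treated with a maximal inequality for Orlicz norms adapted from \citet{vw1996}. A further lemma, on Orlicz norms of infinite series, deals with the remainder in the decomposition of \citet{bn1981}. We know of no other proof.

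We use no telescoping into projections, no quadratic variation and no inequality between Orlicz norms. To each level $B$ we attach an ordinary moment, of an order $q$ that depends on $B$. When $q\ge1$, this moment controls the truncation error by Markov's inequality and the Beveridge--Nelson remainder by Minkowski's inequality. When $q<1$, the bound for the innovations follows from subadditivity, with no martingale argument at all. Both theorems are proved in about a page, in Section~\ref{s:proofs}.

The other ingredients are known. Truncating, recentring and applying the inequality of \citet{h1963} and \citet{a1967} is the method of \citet{lv2001} and \citet{fgl2012b} for martingales; the latter bound the error in $L_2$ through tail integrals. The three-term, or triplex, form of the bound for dependent sequences is due to \citet{j2009}. Splitting time into residue classes goes back to \citet{h1963} for $m$-dependent variables, and \citet{ad2013} use it to obtain martingales from mixing data. The passage from innovations to linear processes follows \citet{ps1992}.

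The original statement cannot be proved exactly as printed, because it is false for some parameter values. Its dependence term omits a power $p$, and its remainder term needs a constant factor and, for the maximum over time, a dependence on the sample size. Corollary~\ref{c:lp} proves it for all parameter values with only these changes, and gives explicit ranges in which the remainder term needs no change. Section~\ref{s:examples} shows that each change is needed.

\subsection{Notation}
We write $|\cdot|_p$ for the $\ell_p$ norm of a vector and $\|X\|_p=(\E|X|^p)^{1/p}$ for a random variable. The canonical basis of $\R^n$ is $\be_1,\dots,\be_n$, the size of a set $I$ is $|I|$, and $a\wedge b=\min(a,b)$. Throughout, $\{\X_t=(X_{1t},\dots,X_{nt})'\}_{t\in\mathbb Z}$ is adapted to a filtration $\{\F_t\}$, $\E_t=\E[\,\cdot\,|\F_t]$, and $\bS_k=\sum_{t=1}^k(\X_t-\E\X_t)$. The parameters $m,T$ are positive integers and $x,M$ are positive reals. Statements of \citet{ml2023} are quoted from the main text of the arXiv version.

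\section{Preliminaries}\label{s:prelim}
This section states the two hypotheses on the innovations and the inequality for their partial sums.

\subsection{Sub-Weibull random variables}
\begin{definition}[Sub-Weibull process]\label{d:sw}
Let $\alpha,K>0$. We call $\{\X_t\}$ sub-Weibull$(\alpha)$ with constant $K$ if $\E\exp(|X_{it}/K|^\alpha)\le2$ for all $i$ and $t$.
\end{definition}
This says that the Orlicz (quasi-)norms $\|X_{it}\|_{\psi_\alpha}$ are at most $K$, so $K$ is the constant $c_{\psi_\alpha}$ of \citet{ml2023}. We use it only through the next lemma, a convenient parametrisation of the usual growth bound on sub-Weibull moments \citep[see][]{vgna2020}.

\begin{lemma}[One moment for each level]\label{l:moment}
Under Definition~\ref{d:sw}, let $B>0$, $u=(B/K)^\alpha$ and $q=\alpha u$. Then $\E|X_{it}/B|^q\le2e^{-u}$ for all $i$ and $t$.
\end{lemma}
\begin{proof}
Put $z=|X_{it}/B|^\alpha$. Since $z\le e^{z-1}$, we have $|X_{it}/B|^q=z^u\le e^{-u}\exp(|X_{it}/K|^\alpha)$.
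\end{proof}

\subsection{Mixingales}
\begin{definition}[Mixingale]\label{d:mix}
Let $1\le p<\infty$. We call $\{\X_t\}$ an $L_p$-mixingale with constants $c_{it}$ and coefficients $\rho_m$ if $\|\E_{t-m}X_{it}-\E X_{it}\|_p\le c_{it}\rho_m$ for all $i$, $t$ and $m$.
\end{definition}
If each coordinate has its own coefficients, $\rho_m$ is their maximum. Set
\begin{equation}\label{eq:cbar}
\bar c_T=\max_{1\le i\le n}\frac1T\sum_{t=1}^Tc_{it}^{\,p}.
\end{equation}
This is the definition in the mixingale lemma in the supplement of \citet{ml2023}. Their theorems print it without the power $p$, and we always read them with \eqref{eq:cbar}.

\subsection{Concentration inequality}
\begin{theorem}[Sub-Weibull mixingales]\label{t:mix}
Let $\{\X_t\}$ satisfy Definitions~\ref{d:sw} and~\ref{d:mix}, and put $u=(M/(4K))^\alpha$. If $\{\X_t\}$ is centred, or if $\alpha u\ge1$, then
\begin{equation}\label{eq:mix}
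\Pr\Big(\max_{1\le k\le T}|\bS_k|_\infty\ge Tx\Big)
\le 2mn\exp\Big(-\frac{Tx^2}{8mM^2}\Big)+2nTe^{-u}+\frac{2^p}{x^p}\,n\rho_m^p\bar c_T .
\end{equation}
\end{theorem}

For comparison, the bound in Theorem 1 of \citet{ml2023} is
\[
Q(x)=2mn\exp\Big(-\frac{Tx^2}{8(Mm)^2+2xMm}\Big)
+4m\exp\Big(-\frac{M^\alpha}{c_1\log(3nT)}\Big)+\frac{2^p}{x^p}\,n\rho_m^p\bar c_T,
\]
with $c_1=(2K/\log1.5)^\alpha$. To pass to this weaker form we use two facts. In an upper bound for a probability, any summand $z\ge0$ may be replaced by $1\wedge z$. Also, $1\wedge z\le z^\theta$ for $0<\theta\le1$.

\begin{corollary}[Original form for mixingales]\label{c:mix}
Let $\{\X_t\}$ satisfy Definitions~\ref{d:sw} and~\ref{d:mix}. If it is centred, or if $3nT\ge e^{1/\alpha}$ (which always holds for $\alpha\ge1$), then $\Pr(\max_{1\le k\le T}|\bS_k|_\infty\ge Tx)\le Q(x)$.
\end{corollary}
\begin{proof}
Let $\ell=\log(3nT)>1$. Since $c_1\ge(4K)^\alpha$,
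\begin{equation}\label{eq:convert}
1\wedge 4nTe^{-u}\le\big(\tfrac43e^{\ell-u}\big)^{1/\ell}\le4e^{-u/\ell}\le4m\exp\Big(-\frac{M^\alpha}{c_1\ell}\Big).
\end{equation}
We may assume $Q(x)<1$. Then $4e^{-u/\ell}<1$, so $u>\ell$, and $3nT\ge e^{1/\alpha}$ gives $\alpha u\ge1$. Thus Theorem~\ref{t:mix} applies in either case, and we compare the bounds term by term.
\end{proof}

The absence of logarithms in \eqref{eq:mix} improves the rate. Fix $x$, suppose that $\rho_m=0$ for some fixed $m$, and take $M=T^{1/(\alpha+2)}$. If $\log n=o(T^{\alpha/(\alpha+2)})$, the bound is $O(\exp(-cT^{\alpha/(\alpha+2)}))$ for some $c>0$. This power of $T$ is optimal even for scalar martingales \citep[Theorem 2.1]{fgl2012b}. With $Q(x)$, the exponent loses a factor $(\log nT)^{2/(\alpha+2)}$.

\section{Linear processes with dependent innovations}\label{s:lp}
We now turn to the main result. Let $\{\X_t\}$ be centred, let $C_0,C_1,\dots$ be $n\times n$ matrices, and, with $L$ the lag operator, let
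\begin{equation}\label{eq:lp}
\Y_t=C(L)\X_t=\sum_{j\ge0}C_j\X_{t-j},\qquad
\max_{1\le i\le n}\sum_{j\ge1}j\,|\be_i'C_j|_1\le\tilde c_\infty,
\end{equation}
where $0<\tilde c_\infty<\infty$. Write $C(1)=\sum_jC_j$ and $c_\infty=\max_i|\be_i'C(1)|_1$. Definition~\ref{d:sw} gives $\sup_{i,t}\E|X_{it}|<\infty$, so all series below converge absolutely almost surely. Since $\sum_{t=1}^k(\X_{t-j}-\X_t)=\sum_{l=0}^{j-1}(\X_{-l}-\X_{k-l})$,
\begin{equation}\label{eq:bn}
\sum_{t=1}^k\Y_t=C(1)\bS_k+\bR_k,\qquad
\bR_k=\sum_{j\ge1}C_j\sum_{l=0}^{j-1}(\X_{-l}-\X_{k-l}).
\end{equation}
This is the Beveridge--Nelson decomposition, summed over time. If $c_\infty=0$, the first and third terms of the bounds below are read as zero.

\begin{theorem}[Linear processes]\label{t:lp}
Let $\{\X_t\}$ be centred and satisfy Definitions~\ref{d:sw} and~\ref{d:mix}, and let $\Y_t$ be as in \eqref{eq:lp}. Let $0<a<1$ and $\emptyset\ne I\subseteq\{1,\dots,T\}$, and put
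\[
u=\Big(\frac{M}{4K}\Big)^\alpha,\qquad v=\Big(\frac{(1-a)Tx}{2K\tilde c_\infty}\Big)^\alpha .
\]
If $\alpha v\ge1$, then
\begin{equation}\label{eq:main}
\begin{split}
\Pr\Big(\max_{k\in I}\Big|\sum_{t=1}^k\Y_t\Big|_\infty\ge Tx\Big)
&\le2mn\exp\Big(-\frac{T(ax)^2}{8c_\infty^2mM^2}\Big)+2nTe^{-u}\\
&\quad+\frac{(2c_\infty)^p}{(ax)^p}\,n\rho_m^p\bar c_T+2n|I|e^{-v}.
\end{split}
\end{equation}
\end{theorem}

With $c_2=(2K\tilde c_\infty/\log1.5)^\alpha$, Theorem 2 of \citet{ml2023} asserts that
\begin{equation}\label{eq:printed}
\Pr\Big(\max_{k\in I}\Big|\sum_{t=1}^k\Y_t\Big|_\infty\ge Tx\Big)
\le Q\Big(\frac{ax}{c_\infty}\Big)+\exp\Big(-\frac{((1-a)Tx)^\alpha}{c_2\log(1+2n)}\Big).
\end{equation}
Their main text has $I=\{1,\dots,T\}$, while the statement and proof in their supplement have $I=\{T\}$. The next corollary covers both.

\begin{corollary}[Original form for linear processes]\label{c:lp}
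Take the setting of Theorem~\ref{t:lp}, without the condition $\alpha v\ge1$.
\begin{enumerate}
\item[(a)] For all values of the parameters,
\[
\Pr\Big(\max_{k\in I}\Big|\sum_{t=1}^k\Y_t\Big|_\infty\ge Tx\Big)
\le Q\Big(\frac{ax}{c_\infty}\Big)+e^{1/\alpha}\exp\Big(-\frac{((1-a)Tx)^\alpha}{c_2\log(1+2n|I|)}\Big).
\]
\item[(b)] If $3nT\ge e^{1/\alpha}$ and $4(1-a)c_\infty m\sqrt T\ge a\tilde c_\infty$, then \eqref{eq:printed} holds, even without its last term.
\item[(c)] If $v\ge\max\{1/\alpha,\,12\log(2nT)\}$, then \eqref{eq:printed} holds.
\end{enumerate}
\end{corollary}
\begin{proof}
By \eqref{eq:convert}, the first three terms of \eqref{eq:main} may be replaced by $Q(ax/c_\infty)$. Put $\theta=(\log1.5)^\alpha$, so that $((1-a)Tx)^\alpha/c_2=\theta v$ and $\theta<2^{-\alpha}<1\wedge\alpha^{-1}$.

(a) Let $h=\log(1+2n|I|)>1$. The last term is $e^{1/\alpha-\theta v/h}$, which exceeds $1$ if $\alpha v<1$. Otherwise Theorem~\ref{t:lp} applies, and $1\wedge2n|I|e^{-v}\le(e^{h-v})^{\theta/h}\le e^{1/\alpha-\theta v/h}$.

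(b) We may assume $Q(ax/c_\infty)<1$. Its second term then forces $\alpha u\ge1$, as in Corollary~\ref{c:mix}. Its first term forces $ax\sqrt T\ge2c_\infty mM$, because $2e^{-1/2}>1$. Hence $(1-a)Tx/(2\tilde c_\infty)\ge M/4$, that is, $v\ge u$. So Theorem~\ref{t:lp} applies, and its second and fourth terms total at most $4nTe^{-u}$. Now use \eqref{eq:convert}.

(c) Theorem~\ref{t:lp} applies, and $2nTe^{-v}\le e^{-11v/12}\le e^{-\theta v/\log(1+2n)}$ since $\log3>12/11$.
\end{proof}

The conditions in (b) are lower bounds on $T$ that involve neither $x$ nor $M$. For instance, they hold for every $T$ when $\alpha\ge1$, $a=1/2$ and $\tilde c_\infty\le4c_\infty$.

\section{Necessity of the corrections}\label{s:examples}
The examples in this section are not used in the proofs. All have $n=m=1$ and the natural filtration.

\begin{remark}[The power in $\bar c_T$]
Let $p>1$ and $C(L)=1$. Let $X_1=\dots=X_T$ be one random sign, and let $X_t=0$ otherwise. We may take $c_{1t}=\lambda$ and $\rho_1=1/\lambda$ for any $\lambda>0$. Without the power $p$ in \eqref{eq:cbar}, the dependence term would be proportional to $\lambda^{1-p}$, hence arbitrarily small. For $x=a=1/2$ and $M=T^{1/4}$, the other terms of \eqref{eq:printed} vanish as $T\to\infty$, while its left side equals $1$.
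\end{remark}

For the next two examples, suppose that \eqref{eq:printed} holds with its last term multiplied by a constant $A=A(\alpha)$. Take independent centred innovations, so that $\rho_1=0$, and $C(L)=1+\epsilon-L^J$, so that $c_\infty=\epsilon$ and $\tilde c_\infty=J$. Let $\epsilon\downarrow0$, then $M\to\infty$, then $a\downarrow0$. By Fatou's lemma, for every $y=Tx>0$,
\begin{equation}\label{eq:limit}
\Pr\Big(\max_{k\in I}\Big|\sum_{t=1}^k(X_t-X_{t-J})\Big|>y\Big)\le A\exp\Big(-\frac{y^\alpha}{c_2\log3}\Big).
\end{equation}

\begin{remark}[The maximum over time]
Take $J=1$, $I=\{1,\dots,T\}$ and identically distributed, unbounded, sub-Weibull$(\alpha)$ innovations. The left side of \eqref{eq:limit} is $\Pr(\max_{k\le T}|X_k-X_0|>y)$, which tends to $1$ as $T\to\infty$. For large $y$ this is a contradiction, whatever $A$ is. So the factor $|I|$ in Corollary~\ref{c:lp}(a) cannot be removed.
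\end{remark}

\begin{remark}[The constant factor]
Take $T=J$, $I=\{T\}$ and $X_t=0$ for $t\le0$. If $J=1$ and $X_1$ is a random sign, \eqref{eq:limit} with $y=1/2$ forces $A>1$, for every $\alpha$.

Next let $J$ be large, $\alpha=1/\log J$ and $b=\alpha^{-1/\alpha}$. For $t\ge1$, let $X_t$ equal $b$ or $-b$ with probability $1/(2J)$ each, and $0$ otherwise. Then $\E\exp(|X_t|^\alpha)=2-1/J$, so we may take $K=1$, and $c_2\to e$ as $J\to\infty$. With probability $(1-1/J)^{J-1}\ge1/e$, exactly one of $X_1,\dots,X_J$ is nonzero. Since $e\log3<3$, \eqref{eq:limit} with $y=b/2$ gives $A\ge e^{1/(3\alpha)-1}$ for large $J$. Thus a factor exponential in $1/\alpha$ is unavoidable.
\end{remark}

\begin{remark}[Centring]
Theorem 1 of \citet{ml2023} is stated without centring, and some condition like the one in Corollary~\ref{c:mix} is then needed. Keep $J,\alpha,b,K$ as above and take $T=1$. Let $X_1=b$ with probability $1/J$ and $X_1=0$ otherwise, and let all other $X_t$ vanish. Then $|X_1-\E X_1|\ge b/J$ surely. For $x=b/(2J)$ and $M=x/10$, we have $M^\alpha=20^{-\alpha}/(e\alpha)\to\infty$ and $c_1\to1$, so $Q(x)\to2e^{-25/7}<1$.
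\end{remark}

\section{Discussion}
The simplification comes from working with an ordinary moment. For $\alpha<1$ the functional $\|\cdot\|_{\psi_\alpha}$ is not a norm, which makes conditional expectations and infinite sums awkward. Neither causes any difficulty in $L_q$ with $q\ge1$, and Lemma~\ref{l:moment} shows that a single well-chosen $q$ retains the whole tail bound $2e^{-u}$. All $\alpha>0$ are therefore treated together.

The first exponent has $m$ in place of $m^2$ because the $m$ martingales given by residue classes have $T$ terms in total, whereas those given by telescoping have $T$ terms each. We have not re-examined the autocovariance bound or the statistical applications that \citet{ml2023} derive from their inequality.

\appendix
\renewcommand{\thesection}{S\arabic{section}}

\section{Proofs of the theorems}\label{s:proofs}

We use the Azuma--Hoeffding inequality in its maximal form: if $D_1,\dots,D_N$ are martingale differences with $|D_l|\le b$, then for $z>0$,
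\begin{equation}\label{eq:azuma}
\Pr\Big(\max_{k\le N}\Big|\sum_{l=1}^kD_l\Big|\ge z\sqrt N\Big)\le2e^{-z^2/(2b^2)}.
\end{equation}
(By convexity, the conditional mean of $e^{\lambda D_l}$ is at most $\cosh(\lambda b)\le e^{\lambda^2b^2/2}$. Apply Doob's inequality to the submartingale $\exp(\lambda\sum_{l\le k}D_l)$ with $\lambda=\pm z/(b^2\sqrt N)$.)

\subsection{Mixingales}
\begin{proof}[Proof of Theorem~\ref{t:mix}]
By the union bound we may take $n=1$. Put $B=M/4$ and $q=\alpha u$, so that $\E|X_t/B|^q\le2e^{-u}$ by Lemma~\ref{l:moment}. We may assume $Tx\ge8B$. Otherwise $Tx^2\le(Tx)^2<4M^2$, and the first term of \eqref{eq:mix} exceeds $2e^{-1/2}>1$.

If $q<1$, the process is centred by hypothesis. The event in \eqref{eq:mix} then implies $\sum_{t=1}^T|X_t/B|\ge1$, and so $\sum_{t=1}^T|X_t/B|^q\ge1$, since $s\mapsto s^q$ is subadditive. By Markov's inequality this has probability at most $2Te^{-u}$.

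Now let $q\ge1$. Put $U_t=X_t\mathbf 1\{|X_t|\le B\}$ and $W_t=X_t-U_t$, and write
\[
X_t-\E X_t=\underbrace{U_t-\E_{t-m}U_t}_{D_t}\;+\;\underbrace{W_t-\E_{t-m}W_t}_{G_t}\;+\;\underbrace{\E_{t-m}X_t-\E X_t}_{H_t}.
\]
The event in \eqref{eq:mix} implies at least one of
\[
\max_{k\le T}\Big|\sum_{t=1}^kD_t\Big|\ge\frac{Tx}4,\qquad
\sum_{t=1}^T|G_t|\ge\frac{Tx}4,\qquad
\sum_{t=1}^T|H_t|\ge\frac{Tx}2 .
\]
These three events give the three terms of the bound.

\emph{First event.} Split $\{1,\dots,T\}$ into its nonempty residue classes modulo $m$, of sizes $N_r$. The variable $D_t$ is $\F_t$-measurable and $\E_{t-m}D_t=0$, so along each class the $D_t$ are martingale differences, bounded by $2B=M/2$. Put $z=(x/4)\sqrt{T/m}$. By the Cauchy--Schwarz inequality, $\sum_rz\sqrt{N_r}\le z\sqrt{mT}=Tx/4$. On the first event, therefore, a partial sum along some class $r$ reaches $z\sqrt{N_r}$ in absolute value. By \eqref{eq:azuma}, this has probability at most $2me^{-2z^2/M^2}=2me^{-Tx^2/(8mM^2)}$.

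\emph{Second event.} Since $q\ge1$, we have $|W_t|\le B|X_t/B|^q$, and so $\E|G_t|\le2\E|W_t|\le4Be^{-u}$. As $Tx/4\ge2B$, Markov's inequality bounds the probability by $2Te^{-u}$.

\emph{Third event.} By convexity, $\E(T^{-1}\sum_t|H_t|)^p\le T^{-1}\sum_t\E|H_t|^p\le\rho_m^p\bar c_T$. Markov's inequality bounds the probability by $(2/x)^p\rho_m^p\bar c_T$.
\end{proof}

\subsection{Linear processes}
\begin{proof}[Proof of Theorem~\ref{t:lp}]
Apply Lemma~\ref{l:moment} at the level $B=(1-a)Tx/(2\tilde c_\infty)$, for which $(B/K)^\alpha=v$ and $q=\alpha v\ge1$. By \eqref{eq:lp} and \eqref{eq:bn}, $\be_i'\bR_k$ is a linear combination of the variables $X_{st}$ whose coefficients have absolute sum at most $2\tilde c_\infty$. The inequalities of Markov and Minkowski give
\[
\Pr\big(|\be_i'\bR_k|\ge(1-a)Tx\big)\le\Big(\frac{\|\be_i'\bR_k\|_q}{2\tilde c_\infty B}\Big)^q\le\sup_{s,t}\E|X_{st}/B|^q\le2e^{-v}.
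\]
Summing over $i\le n$ and $k\in I$ gives the last term of \eqref{eq:main}. Outside these $n|I|$ events, \eqref{eq:bn} shows that the event in \eqref{eq:main} implies $c_\infty\max_{k\le T}|\bS_k|_\infty\ge aTx$. This is impossible if $c_\infty=0$. Otherwise Theorem~\ref{t:mix}, with $ax/c_\infty$ in place of $x$, gives the first three terms.
\end{proof}

\end{document}
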